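# Non-uniform Online Learning with Random Sampling: From Finitely Many Errors to Exact Error Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wu and Santhanam proved that a binary class can be learned from i.i.d. instances with almost surely finitely many errors if and only if it is effectively countable. We determine the form this theorem takes when the number of errors may grow. Given a nondecreasing budget $b_n$, call a class *$b$-countable* if, for every $\epsilon>0$, it is a countable union of classes whose minimax expected number of errors at horizon $n$ is at most $(1+\epsilon)b_n+O(1)$. For every class, distribution and binary loss on finitely many labels, we show that $(1+o(1))b_n+O(1)$ errors are achievable almost surely if and only if the class is $b$-countable, provided that $b_n$ is bounded or grows faster than $\ln n\,\ln\ln\ln n$. This threshold is exact. The equivalence fails for every other regular budget, including $\ln n$.

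We also disprove the ranking conjecture of Wu and Santhanam for general losses, and extend their finite error theorem to arbitrary sampling processes.

**Keywords:** Online Learning, Almost Sure Rates, Non-uniform Learning, Reverse Hypercontractivity

## 1. Introduction

Let $\mathcal H$ be a class of functions from an instance space $\mathcal X$ to a label set $\mathcal Y$, and let Nature fix a target $h\in\mathcal H$. Instances $X_1,X_2,\dots$ arrive one at a time. A learner predicts each label and is then told the truth. Write $M_n$ for its number of errors in the first $n$ steps. We study non-uniform guarantees on $M_n$, in which one learner serves all targets but the time at which the guarantee takes effect may depend on the target and the sample.

For adversarial instances and binary labels, a uniform bound on $M_n$ exists exactly when the Littlestone dimension is finite (Littlestone, 1988). Lu (2024) showed that a bound depending only on the target exists exactly for countable unions of such classes, in parallel with non-uniform PAC learning (Benedek and Itai, 1994). Finiteness without a prescribed bound was characterized by Bousquet et al. (2021) when Nature may revise the target, and by Lu (2026) when it may not.

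Our starting point is Theorem 7 of Wu and Santhanam (2021a), which concerns instances drawn i.i.d. from a known distribution $\mu$. They call a class *eas-online learnable* if some learner makes finitely many errors almost surely on every target. They prove that a binary class has this property if and only if it is *effectively countable*, that is, countable modulo $\mu$-null sets. For general losses they show that countability is no longer necessary, and they conjecture a characterization by rankings. Their companion work (Wu and Santhanam, 2021b) describes finite error prediction through decompositions into uniformly predictable classes.

These results do not say how many errors an uncountable class requires. Quantitative bounds are known in terms of metric entropy (Benedek and Itai, 1991), information gain (Haussler et al., 1994a) and VC dimension (Haussler et al., 1994b). For VC dimension $d$, Wu et al. (2022) obtained $M_n=O(d\ln n+\ln(1/\delta))$ with probability $1-\delta$. We know of no earlier characterization of the almost sure rates achievable for a given class and distribution. This paper gives one, including the leading constant.

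**Characterization** Let $B_n(\mathcal G)$ be the minimax expected number of errors on a class $\mathcal G$ at the fixed horizon $n$. Our main result, Theorem 7, implies that whenever $g_n$ is nondecreasing and grows faster than
$$\Lambda_n=\ln n\,\ln\ln\ln n,$$
every class satisfies
$$\inf_{\text{learners}}\ \sup_{h\in\mathcal H}\ \operatorname*{ess\,sup}\ \limsup_{n\to\infty}\frac{M_n}{g_n}\;=\;\inf_{\mathcal H=\bigcup_{k\in\mathbb N}\mathcal G_k}\ \sup_k\ \limsup_{n\to\infty}\frac{B_n(\mathcal G_k)}{g_n}.$$
The theorem also covers bounded budgets, where for classification loss its criterion coincides with effective countability. No measurability or compactness assumption is placed on the class itself. The main step is a bound on the upper tail of the cumulative Bayes risk, valid for all classes, which we derive from a reverse hypercontractive inequality.

**Slow budgets** Between bounded budgets and $\Lambda_n$ there is a window in which the criterion is insufficient. We show that it fails for every unbounded regular budget $b_n=O(\Lambda_n)$, already with binary labels on a countable domain. It is always correct up to a factor $O(\ln\ln b_n)$, and that factor is attained for slow budgets.

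**General losses** We refute Conjecture 13 of Wu and Santhanam (2021a) using three labels. The bounded case of our main theorem supplies a characterization in its place.

**Dependent sampling** For classification loss and an arbitrary known process, finitely many errors are achievable exactly when $\mathcal H$ is separable in the distance $\Pr(\exists n:h(X_n)\ne h'(X_n))$. Under i.i.d. sampling this distance takes only the values 0 and 1, so separability becomes effective countability.

## 2. Problem setup

Let $\mathcal X$ be a measurable space, let $\mathcal Y$ be finite, and let $\ell:\mathcal Y\times\mathcal Y\to\{0,1\}$ be arbitrary. Predicting $y$ at $x$ is an error if $\ell(y,h(x))=1$. The *classification loss* is $\ell(y,y')=1\{y\ne y'\}$. A class is any set of measurable functions $\mathcal X\to\mathcal Y$.

The law of $(X_n)$ is known to the learner, and in this section it is arbitrary. A learner is a measurable function of the past examples, the current instance and a random seed. The seed is independent of the data and may take values in any probability space. We write $\Pr_h$ and $\mathbb E_h$ when the target is $h$.

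For nonnegative sequences, write $u\preceq v$ if $\sup_n\,(u_n-(1+\epsilon)v_n)<\infty$ for every $\epsilon>0$. This relation is transitive. A *budget* is a nonnegative nondecreasing sequence.

**Definition 1** *A class $\mathcal H$ is $b$-learnable if some learner satisfies $\Pr_h(M\preceq b)=1$ for all $h\in\mathcal H$.*

For unbounded $b$ this asks that $\limsup M_n/b_n\le1$ almost surely. For bounded $b$ it asks for finitely many errors. Theorem 6 shows that the seed is unnecessary in the latter case, so we recover eas-online learnability.

A *prior* will always mean a finitely supported distribution $\pi$ on hypotheses. Under $\Pr_\pi$, the target $h$ is drawn from $\pi$ independently of the instances. The posterior is then $\pi$ restricted to the hypotheses consistent with the past. The smallest conditional probability of an error at step $t$ is therefore
$$r_t^\pi=\min_{y\in\mathcal Y}\ \pi\big(\{g:\ell(y,g(X_t))=1\}\ \big|\ \{g: g(X_i)=h(X_i)\text{ for all }i<t\}\big).$$
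The *Bayes learner* predicts the first minimizing label. Put
$$R_n^\pi=\sum_{t\le n}r_t^\pi,\qquad B_n(\mathcal G)=\sup_{\pi\text{ on }\mathcal G}\mathbb E_\pi R_n^\pi .$$

**Definition 2** *A class $\mathcal H$ is $b$-countable if, for every $\epsilon>0$, it is a countable union of classes $\mathcal G$ with $\sup_n\,(B_n(\mathcal G)-(1+\epsilon)b_n)<\infty$.*

We use three tools, each a version of a standard argument. The first compares errors with their conditional probabilities (cf. Freedman, 1973).

**Lemma 3** *For each $\epsilon>0$ there is $c_\epsilon>0$ with the following property. Let $\xi_t\in\{0,1\}$ be adapted to a filtration $(\mathcal F_t)$, and put $S_n=\sum_{t\le n}\xi_t$ and $A_n=\sum_{t\le n}\mathbb E[\xi_t\mid\mathcal F_{t-1}]$. For $s\ge0$, each of the events $\{\exists n:S_n>(1+\epsilon)A_n+s\}$ and $\{\exists n:A_n>(1+\epsilon)S_n+s\}$ has probability at most $e^{-c_\epsilon s}$. In particular, every prior and every learner satisfy*
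$$\Pr\nolimits_\pi\big(\exists n:R_n^\pi>(1+\epsilon)M_n+s\big)\le e^{-c_\epsilon s}.\tag{1}$$
*For the Bayes learner, (1) also holds with $R_n^\pi$ and $M_n$ exchanged.*

**Proof** For every real $\theta$, the process $\exp(\theta S_n-(e^\theta-1)A_n)$ is a supermartingale starting at 1. Choose $\theta>0$ so small that $e^\theta-1\le(1+\epsilon)\theta$ and $\theta\le(1+\epsilon)(1-e^{-\theta})$. The maximal inequality, applied at $\theta$ and $-\theta$, gives both bounds with $c_\epsilon=1-e^{-\theta}$.

Now let $\xi_t$ indicate an error, and let $\mathcal F_t$ be generated by the seed, the first $t$ examples and $X_{t+1}$. Then $A_n\ge R_n^\pi$, with equality for the Bayes learner. ■

The second tool combines countably many learners without losing a constant factor. It uses the multiple learning rate algorithm of Gaillard et al. (2014).

**Lemma 4** *Given learners $\Phi_1,\Phi_2,\dots$, there are a learner $\Phi$ and a deterministic learner $\Psi$ such that the following holds on every fixed sequence of examples and for every budget $c$. If some $\Phi_j$ has positive probability of satisfying $M_n\le c_n$ for all $n$, then $\Phi$ satisfies $M\preceq c$ almost surely, and $\Psi$ satisfies $M\preceq|\mathcal Y|c$.*

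**Proof** An expert is a triple $e=(i,j,\sigma)$ with $i,j\ge1$. It predicts as $\Phi_j$ with seed $\sigma$ and has rate $\eta_e=2^{-i}$. Let $\nu$ choose $(i,j)$ with probability $2^{-i-j}$ and then draw the seed of $\Phi_j$. Start with weights $w_0(e)=1$.

At step $t$, let $p_t$ be the distribution of the experts' predictions under the probability measure proportional to $\eta_ew_{t-1}(e)\,d\nu(e)$. Let $\hat\ell_t$ be the average loss under $p_t$, and let $\ell_t(e)$ be the loss of $e$. Update
$$w_t(e)=w_{t-1}(e)\big(1+\eta_e(\hat\ell_t-\ell_t(e))\big).$$
The choice of $p_t$ ensures that $\int w_t\,d\nu=1$. Put $L_n=\sum_{t\le n}\hat\ell_t$. Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, and $(\hat\ell_t-\ell_t(e))^2\le\hat\ell_t+\ell_t(e)$,
$$\ln w_n(e)\ge\eta_e\big((1-\eta_e)L_n-(1+\eta_e)M_n(e)\big).$$
Suppose the seeds on which $\Phi_j$ stays within $c$ have probability $q>0$. Integrating $w_n$ over them gives, for all $i$ and $n$,
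$$(1-2^{-i})L_n\le(1+2^{-i})c_n+2^i\ln(2^{i+j}/q).$$
Thus $L\preceq c$.

The learner $\Phi$ samples from $p_t$, so $M\preceq L$ almost surely by Lemma 3. The learner $\Psi$ predicts a most likely label under $p_t$, so it errs only when $\hat\ell_t\ge1/|\mathcal Y|$. ■

The third tool is a minimax theorem in the manner of Wald (1950). Its proof is in Appendix A.

**Lemma 5** *Let $\varphi_1\le\varphi_2\le\cdots$, where $\varphi_m$ is a real function of $(M_1,\dots,M_m)$. Suppose that for every $m$ and every prior $\pi$ on $\mathcal G$, some learner has $\mathbb E_\pi\varphi_m\le v$. Then a single learner has $\mathbb E_h\varphi_m\le v$ for all $m$ and all $h\in\mathcal G$.*

Taking $\varphi_m=M_{\min(m,n)}$ justifies calling $B_n$ the minimax expected number of errors:
$$B_n(\mathcal G)=\min_{\text{learners}}\ \sup_{h\in\mathcal G}\mathbb E_hM_n.\tag{2}$$

Together the lemmas give a criterion for every process and budget. For finite errors, the equivalence of its first two conditions is essentially the decomposition theorem of Wu and Santhanam (2021b).

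**Theorem 6** *For every process, class $\mathcal H$ and budget $b$, the following are equivalent.*

*(i) $\mathcal H$ is $b$-learnable.*

*(ii) For every $\epsilon>0$, $\mathcal H$ is a countable union of classes $\mathcal G$, each admitting a learner and a constant $k\ge0$ with $\Pr_h(\exists n:M_n>(1+\epsilon)b_n+k)\le\epsilon$ for all $h\in\mathcal G$.*

*(iii) For every $\epsilon>0$, $\mathcal H$ is a countable union of classes $\mathcal G$, each admitting a constant $k\ge0$ with $\Pr_\pi(\exists n:R_n^\pi>(1+\epsilon)b_n+k)\le\epsilon$ for all priors $\pi$ on $\mathcal G$.*

*If they hold, a deterministic learner achieves $M\preceq|\mathcal Y|b$ almost surely on every target.*

**Proof** Under (i), fix a successful learner. For each $h$ the probability in (ii) tends to zero as $k\to\infty$. Grouping hypotheses by a sufficient integer $k$ proves (ii).

Given $\epsilon$, choose $\delta>0$ with $(1+\delta)^2\le1+\epsilon$, and choose $s$ with $e^{-c_\delta s}\le\delta$. Condition (ii) at $\delta$, combined with (1), gives (iii) at $\epsilon$ with constant $(1+\delta)k+s$.

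Conversely, by (iii) at $\delta$ and the last part of Lemma 3, the Bayes learner of any prior on $\mathcal G$ ever exceeds $(1+\epsilon)b_n+(1+\delta)k+s$ errors with probability at most $\epsilon$. Apply Lemma 5 with $\varphi_m$ the indicator that this has happened by time $m$. This proves (ii).

Finally assume (ii). Apply Lemma 4 to all the learners it provides for $\epsilon=1/i$, $i\ge1$. Fix $h$. Let $S_i$ be the set of instance sequences on which a chosen learner for $h$ at level $i$ respects its bound with positive probability over the seed. Then $\Pr(S_i)\ge1-1/i$, so almost every sequence belongs to infinitely many $S_i$. On such a sequence, $\Phi$ has $M\preceq(1+1/i)b$ almost surely for infinitely many $i$, and hence $M\preceq b$. The same argument applies to $\Psi$. ■

## 3. Independent sampling

In Sections 3–5 the instances are i.i.d. with law $\mu$. Theorem 6 refers to the distribution of an entire infinite trajectory, whereas $b$-countability involves only expectations at fixed horizons. Our main theorem determines when the expectations suffice. Call a budget *regular* if $b_n/\Lambda_n$ is eventually monotone.

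**Theorem 7** *Let the distribution $\mu$, loss $\ell$, class $\mathcal H$ and budget $b$ be arbitrary.*

1. *If $\mathcal H$ is $b$-learnable, then it is $b$-countable.*
2. *If $b$ is bounded or $b_n/\Lambda_n\to\infty$, then $\mathcal H$ is $b$-learnable if and only if it is $b$-countable.*
3. *If $\mathcal H$ is $b$-countable, then it is learnable with budget $Cb_n\ln\ln(b_n+3)$, for an absolute constant $C$.*

*For every regular budget not covered by part 2, there are a distribution and a binary class on a countable domain for which the equivalence fails under classification loss.*

The last assertion is proved in Section 4. The sufficiency statements rest on the following tail bounds.

**Theorem 8** *There is an absolute constant $C_0$, and for each $\epsilon\in(0,1]$ a constant $C=C(\epsilon,|\mathcal Y|)$, such that for every class $\mathcal G$, every prior $\pi$ on $\mathcal G$, and all $n\ge2$ and $u\ge1$,*
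$$\Pr\nolimits_\pi\big(R_n^\pi>C_0u(B_n(\mathcal G)+1)\big)\le e^{-u},\tag{3}$$
$$\Pr\nolimits_\pi\big(R_n^\pi>(1+\epsilon)B_n(\mathcal G)+Cu\ln n\big)\le e^{-u}.\tag{4}$$

The idea behind (4) is that a learner can try to repair an unlucky sample. It withholds a small fraction of the examples from a minimax learner and inserts a few fresh instances with guessed labels. The repair succeeds with a probability that is small but large enough to contradict (1) if the Bayes risk is too high. The next lemma, proved in Appendix A, bounds that probability.

**Lemma 9** *Let $J$ be a law of a pair $(U,V)$, with marginals $J_1,J_2$. Suppose that for some $\rho\in[0,1)$, we have $|\mathbb E_Jf(U)g(V)|\le\rho\|f\|_2\|g\|_2$ for all bounded $f,g$ of mean zero. Let $0<\gamma\le1/2$, and let $(U_i,V_i)_{i\le N}$ be i.i.d. with law*
$$J_\gamma=(1-\gamma)J+\gamma\,J_1\otimes J_2.$$
*There is $s$ with $1\le s\le C_\rho\ln(1/\gamma)$, where $C_\rho$ depends only on $\rho$, such that all measurable sets $E,A$ satisfy*
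$$\Pr(U_1^N\in E,\ V_1^N\in A)\ge\big(\Pr(U_1^N\in E)\Pr(V_1^N\in A)\big)^s.$$

This is a reverse hypercontractive inequality in the sense of Borell (1982). Mossel et al. (2013) obtain an exponent of order $1/\gamma$ when coordinates are resampled with probability $\gamma$. We need $\gamma=1/n$, and the correlation assumption reduces the exponent to $O(\ln n)$. Comparing samples of slightly different sizes is an idea from the one-sided inequalities of Talagrand (1995). Liu et al. (2018) use reverse hypercontractivity in a related way to strengthen coding converses.

**Proof of Theorem 8** Write $B=B_n(\mathcal G)$, and let $\Phi$ attain the minimum in (2).

For (3), restart $\Phi$ with an empty history and a fresh seed whenever its current run has made $\lfloor2B\rfloor+1$ errors. By Markov's inequality, each run ends within $n$ steps with conditional probability at most $1/2$. Hence $\Pr_\pi(M_n\ge k(2B+1))\le2^{-k}$ for positive integers $k$. Combining this with (1) proves (3).

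For (4), it suffices to obtain the factor $(1+\epsilon)^3$ and then rename $\epsilon$. Implicit constants below depend only on $\epsilon$ and $|\mathcal Y|$. Let $K=\lceil4/\epsilon\rceil$. Since $R_n^\pi\le n$, we may assume $n\ge(K+1)^2$. Then $N=\lceil n/(K+1)\rceil$ satisfies $NK+1\le n$. Suppose that
$$E=\{R_n^\pi>(1+\epsilon)^3B+Cu\ln n\}$$
has probability greater than $e^{-u}$. We derive a contradiction for large $C$.

*A simulating learner.* Divide the first $N(K+1)$ instances into blocks $U_1,\dots,U_N$ of length $K+1$. A learner $\Phi'$ runs one copy of $\Phi$. Independently for each block, it declares the block exceptional with probability $\gamma=1/n$ and ordinary otherwise.

- In an ordinary block it chooses one position uniformly. It predicts with $\Phi$ throughout, but withholds the example at that position from the history of $\Phi$.
- In an exceptional block it predicts arbitrarily and discards the real examples. It feeds $\Phi$ with $K$ fresh instances from $\mu$, labeled by independent uniform guesses.

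Let $V_i\in\mathcal X^K$ be the instances added to the history in block $i$. We first analyze the *ideal* experiment, in which the guesses are replaced by true labels. There $\Phi$ receives a correctly labeled i.i.d. sample $V_1^N$.

The pairs $(U_i,V_i)$ are i.i.d. with law $J_\gamma$, where $J$ deletes one uniformly chosen coordinate from $U\sim\mu^{K+1}$. To bound the correlation under $J$, let $f(U)$ have mean zero, and let $f_i$ be its conditional expectation given all coordinates but the $i$th. The Efron–Stein inequality (Steele, 1986) states that $\|f\|_2^2\le\sum_i(\|f\|_2^2-\|f_i\|_2^2)$. Therefore
$$|\mathbb E_Jfg|\le\frac{\|g\|_2}{K+1}\sum_i\|f_i\|_2\le\sqrt{\frac K{K+1}}\,\|f\|_2\|g\|_2 .$$
Lemma 9 thus applies with $s=O(\ln n)$.

*The simulated sample can be good while $E$ holds.* For $0\le j\le NK$, let $e_j$ be the $\mu$-probability of an error by $\Phi$ on a new instance, given its seed and its first $j$ simulated examples. Let $M^V$ be its number of errors on the simulated sample, and set
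$$W=M^V+\frac4{K+1}\sum_{j=0}^{NK}e_j,\qquad A=\{W\le(1+\epsilon)^2B\}.$$
Since $NK+1\le n$, we have $\mathbb E_hW\le(1+\epsilon)B$. Hence $\Pr_h(A)\ge\epsilon/2$ for every $h\in\mathcal G$.

Given $h$ and the seed $\sigma$ of $\Phi$, the event $E$ depends only on $U_1^N$, and $A$ depends only on $V_1^N$. Lemma 9 and Jensen's inequality give
$$\Pr(E\cap A)\ge\mathbb E\big[(\Pr(E\mid h)\Pr(A\mid h,\sigma))^s\big]\ge(\epsilon e^{-u}/2)^s=:q.$$
Put $t=\ln(4/q)=O(u\ln n)$.

*The remaining errors are few.* A sum $S$ of independent Bernoulli variables with mean at most $v$ has $\mathbb Ee^S\le e^{2v}$, so $\Pr(S>2v+t)\le e^{-t}$. The number $T$ of exceptional blocks has mean at most $1/2$. Thus $\Pr(T>1+t)\le e^{-t}$.

Let $D$ count errors on withheld examples. Condition on $h$, $\sigma$, $V_1^N$ and the block types. The withheld positions remain independent and uniform, and the withheld instances remain independent with law $\mu$. An example withheld at position $a$ of block $i$ has error probability $e_{(i-1)K+a-1}$, and each index occurs for at most two blocks. So $D$ is conditionally a sum of independent Bernoulli variables with mean at most $\frac2{K+1}\sum_je_j$. It follows that $\Pr(M^V+D>W+t)\le e^{-t}$.

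The ideal learner makes at most $M^V+D+(K+1)T$ errors. Therefore, with probability at least $q-2e^{-t}=q/2$, the event $E$ holds, $T\le1+t$, and
$$M_n\le(1+\epsilon)^2B+(K+2)(1+t).$$

*Returning to the real learner.* Given the ideal experiment, all guesses are correct with probability $|\mathcal Y|^{-KT}$, and the two experiments then coincide. Consequently there is $C_1$, independent of $C$, such that $\Phi'$ satisfies
$$\Pr\nolimits_\pi\big(E,\ M_n\le(1+\epsilon)^2B+C_1u\ln n\big)\ge\tfrac q2|\mathcal Y|^{-K(1+t)}\ge e^{-C_1u\ln n}.$$
On this event $R_n^\pi>(1+\epsilon)M_n+(C-2C_1)u\ln n$. This contradicts (1) once $c_\epsilon(C-2C_1)>C_1$. ■

**Proof of Theorem 7, parts 1–3** For part 1, let $\epsilon<1$. Take a class $\mathcal G$ and a learner from Theorem 6(ii), and put $c_n=(1+\epsilon)b_n+k$. Restart the learner whenever its current run, of length $t$, has more than $c_t$ errors. Each run ends with conditional probability at most $\epsilon$ and contributes at most $c_n+1$ errors to $M_n$. Hence $B_n(\mathcal G)\le(c_n+1)/(1-\epsilon)$. Since $\epsilon$ is arbitrary, $\mathcal H$ is $b$-countable.

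For part 2, we verify Theorem 6(iii). Fix $\epsilon\in(0,1]$ and a class $\mathcal G$ with $B_n(\mathcal G)\le(1+\epsilon)b_n+O(1)$. If $b$ is bounded, then $\mathbb E_\pi\sup_nR_n^\pi$ is bounded uniformly over priors on $\mathcal G$, and Markov's inequality suffices.

Suppose instead that $b_n/\Lambda_n\to\infty$. For large $j$, let $n_j$ be the largest $n$ with $b_n\le(1+\epsilon)^j$. We claim that
$$\ln j\,\ln n_j=o\big((1+\epsilon)^j\big).$$
This is clear for indices with $\ln n_j\le(1+\epsilon)^{j/2}$. For all other large indices, $\ln\ln\ln n_j\ge\frac12\ln j$, so the left side is at most $2\Lambda_{n_j}=o(b_{n_j})$.

Apply (4) at $n_j$ with $u=2\ln j$. By the claim there is $j_0$, independent of $\pi$, such that with probability at least $1-\sum_{j\ge j_0}j^{-2}\ge1-\epsilon$,
$$R^\pi_{n_j}\le(1+\epsilon)^{j+3}\quad\text{for all }j\ge j_0.$$
If $n_{j-1}<n\le n_j$, then $b_n>(1+\epsilon)^{j-1}$. On the above event we therefore have $R_n^\pi\le(1+\epsilon)^4b_n+n_{j_0}$ for every $n$. As $\epsilon$ is arbitrary, condition (iii) follows.

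For part 3, we may assume that $b$ is unbounded. Take classes with $B_n(\mathcal G)\le2b_n+O(1)$, and let $n_j$ be the largest $n$ with $b_n\le2^j$. For large $j_0$, (3) shows that $R^\pi_{n_j}\le6C_02^j\ln j$ for all $j\ge j_0$, except with probability $\sum_{j\ge j_0}j^{-2}$. This implies $R_n^\pi\le24C_0b_n\ln\ln(b_n+3)+n_{j_0}$ for all $n$. The exceptional probability can be made arbitrarily small, so Theorem 6 applies. ■

For polynomial budgets the criterion has a geometric form. Take binary labels and classification loss. Let $\mathcal N(\mathcal G,\delta)$ be the covering number at radius $\delta$ in the distance $\mu(h\ne h')$. Let $p(\mathcal H)\in[0,\infty]$ be the infimum of the $p\ge0$ for which $\mathcal H$ is a countable union of classes with $\ln\mathcal N(\mathcal G,\delta)=O(\delta^{-p})$.

**Corollary 10** *The infimum of the $\alpha>0$ for which $\mathcal H$ is learnable with budget $n^\alpha$ equals $p(\mathcal H)/(1+p(\mathcal H))$, read as 1 if $p(\mathcal H)=\infty$.*

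**Proof** Weighted majority with $N$ experts makes at most $3(m+\log_2N)$ errors when some expert makes $m$ (Littlestone and Warmuth, 1994). Running it on a cover gives $B_n(\mathcal G)\le3(n\delta+\log_2\mathcal N(\mathcal G,\delta))$. Entropy $O(\delta^{-p})$ thus yields $B_n(\mathcal G)=O(n^{p/(1+p)})$, and Theorem 7 gives the upper bound. The budget $n$ is always achievable.

For the lower bound we count error patterns, as in Ben-David et al. (2009). If the budget $n^\alpha$ is achievable with $\alpha<1$, then $\mathcal H$ is a countable union of classes with $B_n(\mathcal G)\le m$ for a positive integer $m=O(n^\alpha)$. Suppose that $\mathcal G$ contains $N=4(n+1)^{2m}$ hypotheses at mutual distance at least $\delta$, and give them the uniform prior.

The Bayes learner has $M_n\le2m$ with probability at least $1/2$. Given the instances, at most $(n+1)^{2m}$ label sequences produce so few errors. Also, the target shares its first $n$ labels with another of the $N$ hypotheses with probability at most $Ne^{-n\delta}$. Hence $1/2\le1/4+Ne^{-n\delta}$, so $\delta\le\ln(4N)/n$.

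A maximal separated set at scale $\delta_n=2\ln(4N)/n=O(n^{\alpha-1}\ln n)$ is therefore a cover of logarithmic size $O(n^\alpha\ln n)$. This gives $p(\mathcal H)\le\alpha/(1-\alpha)$. ■

## 4. Slow budgets

We now prove the last assertion of Theorem 7 and show that the factor in part 3 cannot be improved in general. The obstruction is that one rare label can reveal about $\ln n$ bits of the target. Such labels usually arrive early enough to be useful, but on infinitely many scales they arrive late.

**Theorem 11** *Let $b$ be regular and unbounded, with $b_n=O(\Lambda_n)$. There are a distribution on a countable set and a binary class $\mathcal H$ such that, under classification loss, $B_n(\mathcal H)\le(1+o(1))b_n$ but $\mathcal H$ is not $b$-learnable.*

*If moreover $b_n\ln\ln b_n\le\ln n$ for large $n$, they can be chosen so that every learner has a target on which $\limsup M_n/(b_n\ln\ln b_n)\ge1/80$ almost surely.*

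**Proof** The ratio $b_n/\Lambda_n$ is eventually nonincreasing or has a finite positive limit. In either case $b_m/b_n\le(1+o(1))\Lambda_m/\Lambda_n$ as $n\to\infty$, uniformly in $m\ge n$. In particular $b_{2n}/b_n\to1$. Let $n_j$ be the largest $n$ with $b_n\le2^j$. It follows that $b_{n_j}\sim2^j$ and that $n_{j+1}\ge n_j^{3/2}$ for large $j$.

*The basic construction.* Suppose that for large $j$ we have integers $L_j\ge128$ and $k_j\ge1$ with
$$2L_jk_j\le\ln j,\qquad l_j:=\lceil2^{j-3}L_j/k_j\rceil\le\ln n_j.\tag{5}$$
Level $j$ consists of $k_j$ disjoint groups. A group has $l_j$ *data points*, each of mass $1/n_j$. It also has one *key* of mass $L_j/n_j$ for each string in $\{0,1\}^{l_j}$. A hypothesis labels the data points arbitrarily. In each group it gives label 1 to the key indexed by the string of data labels, called the marked key, and label 0 to the other keys.

Level $j$ has $m_j=k_jl_j$ data points. By (5), its total mass is at most $n_j^{-1/4}$ for large $j$. Use only levels $j\ge j_0$, where $j_0$ is large, so that their masses sum to at most $1/2$. Any unused mass is placed on one point that always has label 0.

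*Expected errors.* Consider the learner that remembers labels, decodes a group once it sees the marked key, and otherwise predicts 0. It errs on a key only at the first visit to a marked key. It errs on a data point at most once, and only if that point precedes its marked key, which has probability at most $1/L_j$. Its expected number of errors on level $j$ by time $n$ is therefore at most
$$\Big(k_j+\frac{m_j}{L_j}\Big)\min\Big\{1,\frac{nL_j}{n_j}\Big\}\le\frac{2^j}6\min\Big\{1,\frac{nL_j}{n_j}\Big\}.$$
For $n_{i-1}<n\le n_i$ and large $i$, the sum over all levels is at most
$$\frac{2^i}3+\sum_{j>i}2^jL_jn_j^{-1/3}<2^{i-1}<b_n.\tag{6}$$

*Almost sure errors.* Fix any learner, and label all data points by independent fair bits. Let $F_j$ be the event that no marked key of level $j$ appears by time $n_j$. Given the target,
$$\Pr(F_j)=(1-L_jk_j/n_j)^{n_j}\ge e^{-2L_jk_j}\ge1/j.$$
Different levels are disjoint, so $\Pr(F_i\cap F_j)\le\Pr(F_i)\Pr(F_j)$ for $i\ne j$. The second Borel–Cantelli lemma holds under this pairwise inequality (Erdős and Rényi, 1959). Thus infinitely many $F_j$ occur almost surely.

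The number of distinct data points of level $j$ seen by time $n_j$ has mean at least $(1-e^{-1})m_j$. Its variance is at most its mean, because the indicators of being seen are negatively correlated. By Chebyshev's inequality and Borel–Cantelli, this number is almost surely at least $m_j/2$ for all large $j$.

Let $D_j$ be the event that, by time $n_j$, at least $m_j/2$ of these points have been seen but fewer than $m_j/5$ errors have been made on them. Modify the experiment by labeling all keys of level $j$ with 0. The errors at successive first visits to its data points are now independent fair bits, so $D_j$ has probability at most $e^{-cm_j}$ for an absolute $c>0$. On $F_j$ the two experiments agree until time $n_j$. Hence $\Pr(F_j\cap D_j)\le e^{-cm_j}$ in the original experiment, and these probabilities are summable.

We conclude that almost surely, for infinitely many $j$, the number of errors on level $j$ by time $n_j$ is at least
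$$m_j/5\ge L_j2^j/40\ge L_jb_{n_j}/40.\tag{7}$$

*The second assertion.* Take $k_j=1$ and $L_j=\lfloor\frac12\ln j\rfloor$. The extra assumption gives $\ln n_j\ge(1-o(1))2^j\ln j$, so (5) holds. Since $\ln\ln b_{n_j}\sim\ln j$, the assertion follows from (6), (7) and Fubini's theorem.

*The first assertion.* Choose $\kappa\in(0,1)$ with $\kappa b_n\le\Lambda_n/5000$ eventually. Apply the construction to the budget $\kappa b$, with $n_j$ now defined from $\kappa b$. Take $L_j=128$ and $k_j=\lfloor(\ln j)/256\rfloor$, so that $l_j\sim4096\cdot2^j/\ln j$. If $\ln n_j\ge2^j$, then (5) is immediate for large $j$. Otherwise $\ln\ln\ln n_j\le\ln j$, and $2^j\sim\kappa b_{n_j}\le(\ln n_j\ln j)/5000$ again gives (5). The levels thus cost at most $\kappa b_n$ errors in expectation for large $n$, but at least $3\kappa b_{n_j}$ errors by time $n_j$ for infinitely many $j$.

We use up the rest of the budget with *free points*, on which hypotheses take arbitrary labels. Put $a_n=2(1-\kappa)b_n$ and $t_i=\min\{n:a_n\ge i\}$. For each $i\ge i_0$ add a free point of mass $1/t_i$. Since $a_n=O(\Lambda_n)$, these masses sum to at most $1/2$ when $i_0$ is large.

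Let $v_n$ be the expected number of distinct free points seen by time $n$. We check that $v_n\sim a_n$, a standard occupancy estimate (cf. Karlin, 1967). There are $a_n+O(1)$ free points with $t_i\le n$, and eventually $a_{2n}\le\frac32a_n$. So for each fixed integer $T\ge1$ and large $n$,
$$(1-e^{-T})a_{\lfloor n/T\rfloor}-O(1)\le v_n\le a_{Tn}+\sum_{r\ge0}\frac{a_{2^{r+1}Tn}}{2^rT}\le\Big(1+\frac6T\Big)a_{Tn}.$$
Divide by $a_n$, let $n\to\infty$, and then let $T\to\infty$.

Guessing by a fair coin at first visits costs $v_n/2$ expected errors. The enlarged class therefore has $B_n(\mathcal H)\le(1+o(1))b_n$.

For the lower bound, label the free points by independent fair bits too. This does not affect the proof of (7). By Chebyshev's inequality and Borel–Cantelli, almost surely $(1+o(1))a_{n_j}$ free points are seen by time $n_j$. Errors at their first visits are independent fair bits, so they number $(1-\kappa+o(1))b_{n_j}$. Adding (7) gives $\limsup M_n/b_n\ge1+2\kappa$ almost surely. By Fubini's theorem the same holds for some fixed target. ■

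## 5. General losses

At $b=0$, Theorems 6 and 7 give the following characterization for every binary loss on finitely many labels.

**Corollary 12** *A class $\mathcal H$ is eas-online learnable with respect to $\mu$ if and only if there is a map $\mathbf r:\mathcal H\to\mathbb N$ with $\sup_nB_n(\mathbf r^{-1}(k))<\infty$ for every value $k$ of $\mathbf r$.*

Wu and Santhanam (2021a, Conjecture 13) proposed a different condition on $\mathbf r$. Call a set of labels *coverable* if one prediction has loss zero against all of them. Their condition is that, for almost every instance sequence and every target, two properties hold at all sufficiently late steps. The target has minimal rank among the hypotheses consistent with the past, and the labels that the consistent hypotheses of minimal rank give to the current instance are coverable. This condition turns out not to be necessary, even if the null set may depend on the target.

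**Theorem 13** *There is an eas-online learnable class with three labels on a countable domain such that, for every ranking, some target violates the above condition almost surely.*

**Proof** We use the loss of Example 2 in Wu and Santhanam (2021a). The labels are $\{0,1,2\}$, and $\ell(y,y')=1$ when exactly one argument is 2. Let $\mathcal X$ be the disjoint union of the vector spaces $\mathbb F_2^j$, $j\ge1$. Let $\mu$ spread mass $2^{-j}$ uniformly over the $j$th space. For $a\in\prod_j\mathbb F_2^j$ and $x\in\mathbb F_2^j$, define
$$h_a(x)=\begin{cases}2,&x=a_j,\\ \langle a_j,x\rangle\in\{0,1\},&x\ne a_j.\end{cases}$$

On the $j$th space, predict 0 until the past labels determine $a_j$, and predict correctly afterwards. The only possible error there is at the first visit to $a_j$. It requires that the first $2j$ samples from that space contain $a_j$ or fail to span the space. This has probability at most $2j2^{-j}+2^j2^{-2j}$, which is summable. So the class is eas-online learnable.

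Now fix a ranking. By the Baire category theorem, for some $k$ the parameters of rank $k$ are dense in a cylinder that fixes $a_1,\dots,a_J$. Choose a target of rank $k$ in this cylinder. Almost surely every space is visited.

Consider the first visit to a space $j>J$, at a point $x$. The past involves finitely many coordinates of $a$, and the $j$th is not among them. By density, there are consistent hypotheses of rank $k$ both with $a_j=x$ and with $a_j\ne x$. Their labels at $x$ cannot be covered together. Hence either the target does not have minimal rank, or the labels of minimal rank are not coverable. This happens at infinitely many steps. ■

## 6. Dependent sampling

We return to an arbitrary known process, for which Theorem 6 already characterizes every budget. For finite errors and classification loss there is a simpler answer.

In this section $\mathcal Y$ may be countable. As in Wu and Santhanam (2021a), we assume that the $\sigma$-algebra of $\mathcal X$ is separable: for every probability measure $\nu$, the measurable sets are separable in the distance $\nu(A\Delta A')$. The measurable functions into $\mathcal Y$ are then separable in $\nu(h\ne h')$, as one sees by approximating finitely many level sets. Define the pseudometric
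$$d_\infty(h,h')=\Pr\big(\exists n:h(X_n)\ne h'(X_n)\big).$$

**Theorem 14** *Under classification loss, a class can be learned with almost surely finitely many errors if and only if it is separable in $d_\infty$.*

**Proof** Let $\mathcal D$ be a countable dense subset of $\mathcal H$, and fix $h\in\mathcal H$. The probability that some member of $\mathcal D$ agrees with $h$ on the entire sequence is at least $\sup_{g\in\mathcal D}(1-d_\infty(h,g))=1$. Enumerate $\mathcal D$ and predict with its first consistent member. Each error eliminates a member preceding the first one that is always correct, so the number of errors is finite.

Conversely, fix a successful learner and $\epsilon>0$. The classes
$$\mathcal G_n=\{h\in\mathcal H:\Pr\nolimits_h(\text{an error after step }n)\le\epsilon\}$$
cover $\mathcal H$. Run the learner on $h,h'\in\mathcal G_n$ with the same instances and seed. If their first $n$ labels agree and neither run errs later, then all their labels agree, by induction on time. With $\nu_n$ the average of the first $n$ marginals, this gives
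$$d_\infty(h,h')\le n\,\nu_n(h\ne h')+2\epsilon.$$
A countable $\nu_n$-dense subset of $\mathcal G_n$ is thus a $3\epsilon$-net of $\mathcal G_n$ in $d_\infty$. Take the union over $n$ and rational $\epsilon$. ■

Under i.i.d. sampling, $d_\infty(h,h')=1\{\mu(h\ne h')>0\}$. Theorem 14 therefore contains the theorem of Wu and Santhanam and its extension to countable labels. Together with Theorem 7, it also shows that $0$-countability is effective countability for classification loss.

**Example 1** Let $(c_n)$ be a dense sequence in the Cantor set $C$, let $\Theta$ be standard normal, and put $X_n=\Theta+c_n$. Consider all thresholds $h_a(x)=1\{x\ge a\}$. Any two differ at $X_1$ with positive probability, and they induce uncountably many labelings of every sample path. Nevertheless, each fixed $a$ almost surely avoids the closed set $\Theta+C$. Hence $d_\infty(h_a,h_q)\to0$ as $q\to a$. The rational thresholds are dense, so finitely many errors suffice.

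## 7. Discussion

Effective countability is the bounded case of a general principle: almost sure non-uniform learning amounts to countably many problems of uniform learning in expectation. Under i.i.d. sampling this principle holds with the exact constant above $\ln n\ln\ln\ln n$, and it fails for the unbounded regular budgets at or below that order. In that window, Theorem 6 still gives an exact criterion, but it must refer to the tails of the Bayes risk.

Our learners know the sampling law and need not be computable, so we do not address the distribution-free question of Wu and Santhanam. The exact constants use randomization, and our deterministic learners lose a factor of at most $|\mathcal Y|$. We also leave open the largest possible gap between expected and almost sure rates for budgets between $\ln n/\ln\ln\ln n$ and $\Lambda_n$.

## Appendix A. Omitted proofs

**Proof of Lemma 5** We use the sequence form of a strategy (von Stengel, 1996). Let $P_n$ be the law of $X_1^n$. Given a learner, let $q_n(a_1^n,y_1^{n-1};x_1^n)$ be the probability that its first $n$ predictions are $a_1^n$ when it receives instances $x_1^n$ and labels $y_1^{n-1}$. Regard these as functions of $x_1^n$ in $L^2(P_n)$. They satisfy $q_0=1$, $0\le q_n\le1$, and
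$$\sum_{a_n}q_n(a_1^n,y_1^{n-1};x_1^n)=q_{n-1}(a_1^{n-1},y_1^{n-2};x_1^{n-1})\quad P_n\text{-almost everywhere}.$$
The set $\mathcal Q$ of all families satisfying these constraints is convex. It is compact in the product of the weak topologies, being cut out by continuous linear equations from a product of weakly compact sets.

Every $q\in\mathcal Q$ comes from a learner. Choose measurable versions and predict $a_n$ with probability proportional to $q_n(a_1^n,y_1^{n-1};x_1^n)$, or uniformly if all these numbers vanish. The constraints show by induction that the predictions have law $q_n$ for almost every instance sequence.

For fixed $h$, the quantity $\mathbb E_h\varphi_m$ is a finite linear combination of the integrals
$$\int1\{h(x_i)=y_i\text{ for all }i\le m\}\,q_m(a_1^m,y_1^{m-1};x_1^m)\,dP_m.$$
It is therefore a continuous affine function on $\mathcal Q$.

For finite $F\subset\mathcal G$, the vectors $(\mathbb E_h\varphi_m)_{h\in F}$ form a compact convex subset of $\mathbb R^F$. If it missed $(-\infty,v]^F$, a strictly separating hyperplane would have a nonnegative normal. Normalizing it would give a prior with $\mathbb E_\pi\varphi_m>v$ for all learners, contrary to the assumption. Since $\varphi_m$ is nondecreasing in $m$, the closed sets $\{q:\mathbb E_h\varphi_m\le v\}$ have the finite intersection property. Compactness completes the proof. ■

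**Proof of Lemma 9** It suffices to prove that all bounded nonnegative $F=F(U)$ and $G=G(V)$ satisfy
$$\mathbb E_{J_\gamma}(FG)^s\ge(\mathbb EF\,\mathbb EG)^s.\tag{8}$$
Indeed, (8) extends to $N$ independent pairs by induction. Condition on $(U_1,V_1)$, apply the inequality for $N-1$ pairs, and then apply (8) to $\mathbb E[F\mid U_1]$ and $\mathbb E[G\mid V_1]$. Taking indicators gives the lemma.

*Functions close to 1.* Put $s_0=1+8/(1-\rho)$. We claim that there is $\theta\in(0,1/3)$, depending only on $\rho$, such that
$$\mathbb E_J(FG)^s\ge(\mathbb EF\,\mathbb EG)^s\quad\text{if }s\ge s_0\text{ and }F,G\in[1-\theta,1+\theta].\tag{9}$$
Write $F/\mathbb EF=1+f$ and $G/\mathbb EG=1+g$, so that $f,g$ have mean zero and $|f|,|g|\le3\theta$. Put $z=f+g+fg$ and $\tau^2=\mathbb Ef^2+\mathbb Eg^2$. Under $J$,
$$\mathbb Ez\ge-\tau^2/2,\qquad\|f+g\|_2^2\ge(1-\rho)\tau^2,\qquad\|fg\|_2\le3\theta\tau.$$
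For small $\theta$, the last two bounds give $\mathbb Ez^2\ge(1-\rho)\tau^2/4$. Also for small $\theta$, Taylor's theorem gives $(1+z)^{s_0}\ge1+s_0z+s_0(s_0-1)z^2/4$. Taking expectations yields $\mathbb E(1+z)^{s_0}\ge1$. Jensen's inequality extends this to $s\ge s_0$, proving (9).

*General functions.* Choose $s\ge s_0$ such that
$$(1+\theta)(1-\theta^2)^{s-1}\le1,\qquad(1+\theta)^{s-1}-1\ge2/\gamma.\tag{10}$$
This is possible with $s\le C_\rho\ln(1/\gamma)$. Inequality (8) is trivial if either mean vanishes, so assume $\mathbb EF=\mathbb EG=1$. Let $F',G'$ be $F,G$ clipped to $[1-\theta,1+\theta]$, and define
$$\alpha=\mathbb E(F-F')_++\mathbb E(G-G')_+,\qquad \Delta=(F'-F)_++(G'-G)_+,\qquad\beta=\mathbb E\Delta.$$

We have the pointwise bound
$$(FG)^s\ge(F'G')^s-s\Delta.\tag{11}$$
This is clear if $\Delta=0$. Otherwise one of $F',G'$ equals $1-\theta$, so $F'G'\le1-\theta^2$. Moreover $F'G'-FG\le(1+\theta)\Delta$. Convexity of $v\mapsto v^s$ then gives $(F'G')^s-(FG)^s\le s(1-\theta^2)^{s-1}(1+\theta)\Delta$, and (11) follows from (10).

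Write $\mathbb EF'=1+x$ and $\mathbb EG'=1+y$. Then $x+y=\beta-\alpha$. Since $x,y\ge-\alpha$ and $|x|,|y|\le1$, we also have $xy\ge-\alpha$. By (9), (11) and the inequality $v^s\ge1+s(v-1)$,
$$\mathbb E_J(FG)^s\ge1+s(\beta-2\alpha)-s\beta=1-2s\alpha.\tag{12}$$

The independent component makes up this deficit. The function $\psi(v)=v^s-1-s(v-1)$ is nonnegative and convex on $[0,\infty)$, and $\psi'(1+\theta)\ge2s/\gamma$ by (10). Hence $\psi(F)\ge(2s/\gamma)(F-F')_+$, and similarly for $G$. It follows that
$$\mathbb E[F^s]\,\mathbb E[G^s]=(1+\mathbb E\psi(F))(1+\mathbb E\psi(G))\ge1+2s\alpha/\gamma.\tag{13}$$
Multiplying (12) by $1-\gamma$ and (13) by $\gamma$ and adding gives $\mathbb E_{J_\gamma}(FG)^s\ge1$, which is (8). ■
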